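\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\FPP}{\mathrm{FPP}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}

\begin{document}

\title{A Short Derivation of the False Positive Probability of Bayesian Tests of Mutually Exclusive Hypotheses Under Data Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bayesian test for a single signal among $n$ equicorrelated normal observations is revisited. Short, self-contained proofs are given for the results of Chang and Berger on its false positive probability, which decays polynomially for a fixed prior variance and like a constant over $\log n$ when the variance is estimated by Type II maximum likelihood. Their constant is shown to be correct for the approximate posterior used in their calculation, but too small for the exact posterior. One argument yields both constants.
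\end{abstract}

\section{Introduction}

A Bayesian who tests many hypotheses pays for the multiplicity by spreading prior probability over them (\cite{SB}), and it is natural to ask what frequentist protection this buys. For sparse normal means the question has been studied through Bayes risk (\cite{BCFG}, and \cite{GC} under one-factor dependence) and through the false discovery rate (\cite{CR}).

Chang and Berger \cite{CB} took up the question for the model
\begin{equation}\label{model}
\bX\sim N_n(\boldsymbol\theta,\Sigma),\qquad \Sigma=(1-\rho)I+\rho\mathbf 1\mathbf 1',\qquad 0\le\rho<1,
\end{equation}
in which at most one $\theta_i$ is nonzero and that one has a $N(0,\tau^2)$ prior. Their main result is the determination of the false positive probability (FPP). It is $O(n^{-(1-\rho)/\tau^2}(\log n)^{-1/2})$ for fixed $\tau^2$ (their Theorem 5.9). It is asymptotic to an explicit constant over $\log n$ when $\tau^2$ is chosen to maximize it (their Theorem 6.1) and, in the hardest case, when $\tau^2$ is the Type II maximum likelihood estimate (their Theorem 6.4). Their route passes through term-by-term expansions of the posterior and the likelihood, a weak law for triangular arrays, three growth regimes for $\tau^2$, and a splitting of the rejection region. We know of no other proof. All numbering and comparisons refer to the arXiv version of \cite{CB}; we have not consulted the journal version.

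In the proof below, a union bound settles the case of fixed $\tau^2$. For the other two cases we condition on the $p$-value of one coordinate. Since this is exactly uniform, the FPP times $\log n$ is the integral of a conditional probability over a bounded interval, and it suffices to see where that probability tends to one and where to zero. A single integration by parts controls the remaining coordinates for all $\tau^2$ at once.

The proof also reveals that the constants in \cite{CB} need a correction. They were computed from an approximate posterior, in which the average Bayes factor of the competing alternatives is replaced by $1$. This is its limit for fixed $\tau^2$, but not for $\tau^2$ of order $\log n$. We therefore treat the approximate and exact posteriors together. For the former we obtain the constants as printed. For the latter we obtain the same rates with strictly larger constants, so that Theorems 6.1 and 6.4 of \cite{CB} do not hold verbatim for the exact posterior.

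Several ingredients are borrowed. The posterior formula, the truncation of the Bayes factors with its pointwise limit, and the limiting likelihood and its maximizer all come from \cite{CB}; for limit laws of such exponential sums in general, see \cite{BBM}. Bounding an average through the integrated error of the empirical distribution function is standard in the study of Wasserstein distances (\cite{BGM}, \cite{BL}). Conditioning on one exceptional coordinate (cf.\ \cite{A}), and removing a negative equicorrelation by adding a common normal variable, are also familiar devices.

Section 2 puts the test in standardized form, and Section 3 treats fixed $\tau^2$. Section 4 treats the adaptive choices and ends with the main result, Theorem \ref{main}. The Appendix proves the normal estimates that are used. No result of \cite{CB} is assumed.

\section{The Bayesian Test in Standardized Form}

Let $n\ge2$. The null model $M_0:\boldsymbol\theta=\mathbf 0$ has prior probability $r\in(0,1)$. For $1\le i\le n$, the model $M_i$ has prior probability $(1-r)/n$ and states that $\theta_i\sim N(0,\tau^2)$ and the other means vanish. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
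\[
\ell=\log n,\qquad Q(y)=2\Phi(-y),\qquad G(y)=2\Phi(y)-1 .
\]

The matrix $\Sigma^{-1}$ has diagonal entries $a$ and off-diagonal entries $-a\delta$, where
\[
\delta=\frac{\rho}{1+(n-2)\rho}\le\frac1{n-1},\qquad \frac1a=(1-\rho)(1+\delta).
\]
Under $M_0$, the coordinates of $\bY=\Sigma^{-1}\bX/\sqrt a$ are therefore standard normal with common correlation $-\delta$. We index the prior by $w=1/(1+a\tau^2)\in(0,1]$ and write
\[
B_w(y)=\sqrt w\,e^{(1-w)y^2/2}=\frac{\sqrt w\,\phi(\sqrt w\,y)}{\phi(y)},
\qquad A_i(w)=\frac1n\sum_{j\ne i}B_w(Y_j).
\]

\begin{lem}\label{post}
The Bayes factor of $M_i$ to $M_0$ is $B_w(Y_i)$. For $p\in(0,1)$, we have $P(M_i\mid\bX)>p$ if and only if
\begin{equation}\label{rule}
\frac{B_w(Y_i)}n>\frac p{1-p}\left(\frac r{1-r}+A_i(w)\right).
\end{equation}
\end{lem}

\begin{proof}
The likelihood ratio at $\theta_i=\theta$ is $\exp\{\theta\sqrt a\,Y_i-a\theta^2/2\}$, whose $N(0,\tau^2)$ average is $B_w(Y_i)$. The posterior odds of $M_i$ are thus $B_w(Y_i)/n$ divided by $r/(1-r)+A_i(w)$.
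\end{proof}

\begin{defn}[Detection rules]
The \emph{exact rule} declares a signal if (\ref{rule}) holds for some $i$. The \emph{approximate rule} does the same with $A_i(w)$ replaced by $1$. The FPP of a rule is the probability under $M_0$ that it declares a signal.
\end{defn}

The exact rule is Definition 5.7 of \cite{CB}. The approximate rule is the one analyzed in their Section 6 (see Remark \ref{literal}). Under either rule, and however $w$ is chosen, a declaration at index $i$ requires
\begin{equation}\label{nec}
B_w(Y_i)>cn,\qquad\text{where } c=\frac{pr}{(1-p)(1-r)} .
\end{equation}
In Sections 3 and 4, probabilities are computed under $M_0$, and $p,r,\rho$ are fixed.

\section{False positive probability for fixed $\tau^2$}

\begin{thm}[Fixed prior variance]\label{fixed}
For either rule, any fixed $\tau^2>0$ and $n>1/c$,
\[
\FPP\le\frac{(cn)^{-(1-\rho)/\tau^2}}{c\sqrt{2\log(cn)}}
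=O\big(n^{-(1-\rho)/\tau^2}(\log n)^{-1/2}\big).
\]
\end{thm}

\begin{proof}
By (\ref{nec}), a false positive requires some $|Y_i|>y$, where $y^2=2\log(cn)/(1-w)$. By Fact \ref{tail},
\[
\FPP\le nQ(y)\le \frac{ne^{-y^2/2}}{y}\le\frac{n\,(cn)^{-1/(1-w)}}{\sqrt{2\log(cn)}} .
\]
Finally, $1/(1-w)=1+1/(a\tau^2)\ge1+(1-\rho)/\tau^2$.
\end{proof}

\section{False positive probability for adaptive $\tau^2$}

Now $\tau^2$ is either a deterministic sequence $\tau_n^2$ or the Type II MLE $\hat\tau_n^2$, which maximizes the marginal likelihood over all $\tau^2\ge0$. By Lemma \ref{post}, that likelihood is the null density times $r+(1-r)L_n(w)$, where
\[
L_n(w)=\frac1n\sum_{j=1}^nB_w(Y_j)=\frac{B_w(Y_1)}n+A_1(w).
\]
Since $L_n$ is continuous and positive, and tends to $0$ as $w\to0$, it has a maximizer $\hat w\in(0,1]$. For definiteness we take the largest one.

To handle both rules at once, let $g=G$ for the exact rule and $g\equiv1$ for the approximate rule, and set
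\begin{equation}\label{h}
h(v)=\frac{1-p}{p}\cdot\frac{v\phi(v)}{r/(1-r)+g(v)}\quad(v\ge0),\qquad h(\infty)=0 .
\end{equation}

\subsection{Conditioning on one $p$-value}

Let $E$ be the event that $|Y_1|>\max_{j\ge2}|Y_j|$ and the rule declares a signal at index $1$. For $0<s<n\ell$, define $t_n(s)>0$ by $Q(t_n(s))=s/(n\ell)$, and let $P_s$ denote probability conditional on $Y_1=t_n(s)$.

\begin{lem}\label{reduce}
Let $s_0\ge0$. If $P_s(E)\to1$ for $0<s<s_0$ and $P_s(E)\to0$ for $s>s_0$, then $\ell\cdot\FPP\to s_0$.
\end{lem}

\begin{proof}
If a signal is declared at any index, it is declared at the index of the largest $|Y_i|$. Exchangeability gives $\FPP=nP(E)$. The variable $S=n\ell\,Q(|Y_1|)$ is uniform on $(0,n\ell)$, and $E$ is invariant under $\bY\mapsto-\bY$, so
\[
\ell\cdot\FPP=\int_0^{n\ell}P_s(E)\,ds .
\]
Let $n\ge c^{-2}$. On $E$, (\ref{nec}) gives $Y_1^2>2\log(cn)\ge\ell$, and then Fact \ref{tail} gives
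\[
S\le\frac{n\ell}{Y_1^2\,B_w(Y_1)}<\frac1c .
\]
The integrand thus vanishes for $s\ge1/c$, and bounded convergence applies.
\end{proof}

\begin{lem}\label{limit}
Fix $s>0$, and write $t=t_n(s)$ and $v=t\sqrt w$. Then $t^2\sim2\ell$, $P_s(\max_{j\ge2}|Y_j|<t)\to1$, and, in $P_s$-probability,
\[
\sup_{0<w\le1}\left|\frac{B_w(Y_1)}n-\frac{v\phi(v)}s\right|\to0,
\qquad
\sup_{0<w\le1}\big|A_1(w)-G(v)\big|\to0 .
\]
\end{lem}

\begin{proof}
By Fact \ref{tail}, $2\phi(t)/t\sim s/(n\ell)$. Taking logarithms gives $t^2\sim2\ell$, and hence
\begin{equation}\label{t}
nt\phi(t)\to s,\qquad t^2=2\ell+\log\ell+O(1).
\end{equation}
The first supremum tends to $0$ because $B_w(t)/n=v\phi(v)/(nt\phi(t))$ and $v\phi(v)$ is bounded.

Under $P_s$, the variables $Y_2,\dots,Y_n$ are jointly normal with means $-\delta t$, variances $1-\delta^2$ and covariances $-\delta-\delta^2$. If $\zeta$ is an independent $N(0,1)$ variable, then
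\[
Z_j=\frac{Y_j+\delta t+\sqrt{\delta+\delta^2}\,\zeta}{\sqrt{1+\delta}},\qquad 2\le j\le n,
\]
are uncorrelated, and so are i.i.d.\ $N(0,1)$. We have $\max_jZ_j^2\le2\ell$ except with probability at most $nQ(\sqrt{2\ell})\le(2\ell)^{-1/2}$. As $\delta\le1/(n-1)$, it follows that $\max_j|Y_j-Z_j|=O_P(n^{-1/2})$ and
\[
\Delta=\max_{j\ge2}|Y_j^2-Z_j^2|\to0\quad\text{in probability}.
\]
Since $t^2-2\ell\to\infty$, all the $|Y_j|$ and $|Z_j|$ with $j\ge2$ are below $t$ with probability tending to one.

On that event the truncation in Lemma \ref{ulln} has no effect. With $m=n-1$, the bound in that lemma is $O(\ell^{-1/4})$ by (\ref{t}). Thus $n^{-1}\sum_{j\ge2}B_w(Z_j)-G(v)\to0$ in probability, uniformly in $w$. Replacing $Z_j$ by $Y_j$ multiplies each term by a factor between $e^{-\Delta/2}$ and $e^{\Delta/2}$, so the second supremum also tends to $0$.
\end{proof}

\subsection{The deterministic $\tau^2$ with the largest FPP}

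\begin{thm}[Deterministic prior variance]\label{det}
For either rule, if $\tau_n^2/((1-\rho)\log n)\to k\in[0,\infty]$, then
\[
(\log n)\,\FPP\to h\big(\sqrt{2/k}\big).
\]
Consequently $(\log n)\sup_{\tau^2}\FPP\to\max_vh(v)$.
\end{thm}

\begin{proof}
In Lemma \ref{limit} we now have $v^2=t^2/(1+a\tau_n^2)\to2/k$. Passing to the limit on both sides of (\ref{rule}) shows that Lemma \ref{reduce} applies with $s_0=h(\sqrt{2/k})$. The last assertion follows by applying this along subsequences, since $[0,\infty]$ is compact.
\end{proof}

\begin{rem}
For the approximate rule, $h$ is largest at $v=1$, that is, at $k=2$. The maximum is $1/(c'\sqrt{2\pi e})$, where $c'=p/((1-p)(1-r))$, in agreement with Theorem 6.1 of \cite{CB}. The lower-order terms of their maximizer can also be read off. The rule compares $\max_i|Y_i|$ with the root $y$ of $B_w(y)=nc'$, and for $y\ge1$ the function $B_w(y)$ is largest at $w=y^{-2}$. For large $n$ the least threshold therefore solves $y^2-1-\log y^2=2\log(nc')$, and is attained at
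\[
\tau^2=(y^2-1)/a=(1-\rho)\big[2\log n+\log\log n+2\log c'+\log2+o(1)\big].
\]

For the exact rule, put $D=r/(1-r)+G$. Then $h'$ has the sign of $(1-v^2)D(v)-2v\phi(v)$, which is positive at $0$, is negative at $1$, and has derivative $-2vD(v)<0$. So the maximizing $k$ is unique and exceeds $2$.
\end{rem}

\subsection{The Type II maximum likelihood choice of $\tau^2$}

\begin{thm}[Estimated prior variance]\label{main}
For either rule with $\tau^2=\hat\tau_n^2$, as $n\to\infty$,
\[
\FPP=\frac1{\log n}\left(\frac1{k^*}-\frac12\right)(1+o(1)),
\]
where $k^*$ is the unique solution in $(0,2)$ of
\begin{equation}\label{kstar}
\begin{split}
-2\log\left(\sqrt\pi\Big(\frac1k-\frac12\Big)\right)
={}&\log k+2\log\frac p{(1-p)(1-r)}+\frac2k\\
&+2\log\Big(r+(1-r)\,g\big(\sqrt{2/k}\big)\Big).
\end{split}
\end{equation}
\end{thm}

\begin{proof}
Fix $s>0$ and work under $P_s$. By Lemma \ref{limit}, uniformly in $v=t\sqrt w\in(0,t]$,
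\[
L_n(w)=f(v)+o_P(1),\qquad\text{where } f(v)=\frac{v\phi(v)}s+G(v).
\]
Since $f'(v)=\phi(v)(1+2s-v^2)/s$, the function $f$ increases strictly up to $v_s=\sqrt{1+2s}$ and decreases strictly thereafter. Outside any neighborhood of $v_s$ it is therefore bounded away from $f(v_s)$. As $v_s<t$ for large $n$, it follows that $t\sqrt{\hat w}\to v_s$ in probability.

By Lemma \ref{limit} again, the two sides of the rule (\ref{rule}), at $i=1$ and $w=\hat w$, converge in probability to
\[
\frac{v_s\phi(v_s)}s\qquad\text{and}\qquad\frac p{1-p}\left(\frac r{1-r}+g(v_s)\right).
\]
Hence $P_s(E)\to1$ if $s<h(v_s)$, and $P_s(E)\to0$ if $s>h(v_s)$. On $[1,\infty)$ the function $h$ is continuous, positive and decreasing, so $s-h(v_s)$ increases through a single zero $s^*>0$. Lemma \ref{reduce} gives $\ell\cdot\FPP\to s^*$. The substitution $s=1/k-1/2$, for which $v_s=\sqrt{2/k}$, turns $s=h(v_s)$ into (\ref{kstar}).
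\end{proof}

\begin{rem}
For the approximate rule the last term of (\ref{kstar}) vanishes, leaving precisely the formula in Theorem 6.4 of \cite{CB}. For the exact rule $g=G<1$, so $h$, and with it $s^*$, is strictly larger, whatever the values of $p$, $r$ and $\rho$. At $p=r=1/2$, the approximate rule has $k^*\approx1.614$ and $s^*\approx0.120$, while the exact rule has $k^*\approx1.570$ and $s^*\approx0.137$.
\end{rem}

\begin{rem}\label{literal}
The approximate posterior (5.1) of \cite{CB} is written with $1/(1-\rho)=a(1+\delta)$ in place of $a$, and with
\[
\frac{X_i-\bar X}{\sqrt{1-\rho}}=\frac{Y_i-\bar Y}{\sqrt{1+\delta}}
\]
in place of $Y_i$. This does not affect Theorems \ref{det} and \ref{main}. Indeed $\operatorname{Var}\bar Y\le1/n$, so outside an event of probability $O(1/n)$ both $\max_i|Y_i|$ and $\sqrt n\,|\bar Y|$ are at most $2\sqrt\ell$. The substitutions then multiply the left side of (\ref{rule}) by $1+O(\ell/\sqrt n)$, uniformly in $i$ and $\tau^2$. An arbitrarily small change in $p$ absorbs this factor, and the limits are continuous in $p$.
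\end{rem}

\section{Conclusions}

With a fixed prior variance, the polynomial decay of the FPP needs only the prior mass on the null model and a union bound. With an estimated variance, the asymptotics reduce to maximizing the one function $v\phi(v)/s+G(v)$. The constant $1/k^*-1/2$ then has a direct meaning: under the null model, the test behaves like a Bonferroni test of level $(1/k^*-1/2)/\log n$ applied to the $Y_i$. The limits are free of $\rho$ because the $Y_i$ have correlation $O(1/n)$.

Anyone choosing $p$ from the asymptotic FPP of the exact posterior should use (\ref{h}) with $g=G$, since $g\equiv1$ understates it.

\section{Appendix}

\subsection{Normal estimates}

\begin{fact}\label{tail}
For $y>0$ and $0<w\le1$,
\[
Q(y)\le e^{-y^2/2}\min(1,1/y),\qquad B_w(y)\le e^{y^2/2}\min(1,1/y).
\]
In particular $Q(y)B_w(y)\le y^{-2}$. Also, $Q(y)\sim2\phi(y)/y$ as $y\to\infty$.
\end{fact}

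\begin{proof}
Write $Q(y)=2\phi(y)\int_0^\infty e^{-yu-u^2/2}\,du$. Dropping one or the other term in the exponent gives the two bounds, and rescaling $u$ by $y$ gives the asymptotic formula. The bounds on $B_w$ follow from $w\le1$ and from $xe^{-x^2/2}\le1$ at $x=y\sqrt w$.
\end{proof}

\begin{lem}\label{ulln}
If $Z_1,\dots,Z_m$ are i.i.d.\ $N(0,1)$ and $t>0$, then
\[
\mathbb E\sup_{0<w\le1}\bigg|\frac1m\sum_{j=1}^mB_w\big(\min(|Z_j|,t)\big)-G(t\sqrt w)\bigg|
\le\frac{4e^{t^2/4}}{t\sqrt m}+\frac1{t^2}.
\]
\end{lem}

\begin{proof}
Since $B_w\phi$ is the $N(0,1/w)$ density, the average has mean $G(t\sqrt w)+B_w(t)Q(t)$, and the last term is at most $t^{-2}$.

Let $Q_m(y)$ be the fraction of the $|Z_j|$ that exceed $y$. The average equals $B_w(0)+\int_0^tB_w'(y)Q_m(y)\,dy$, and $0\le B_w'(y)=(1-w)yB_w(y)\le e^{y^2/2}$ by Fact \ref{tail}. For every $w$, the average therefore differs from its mean by at most
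\[
\int_0^te^{y^2/2}\,|Q_m(y)-Q(y)|\,dy .
\]
As $\mathbb E|Q_m(y)-Q(y)|\le\sqrt{Q(y)/m}\le e^{-y^2/4}/\sqrt m$, this integral has expectation at most
\[
\frac1{\sqrt m}\int_0^te^{y^2/4}\,dy\le\frac1{\sqrt m}\int_0^te^{ty/4}\,dy\le\frac{4e^{t^2/4}}{t\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Correlation near 1}

The standardized form also gives Theorem 4.1 of \cite{CB} in a few lines. This is not used above.

\begin{thm}
Fix $n$, $\tau^2>0$ and a mean vector belonging to $M_j$, and let $\rho\to1$. If $j=0$ or $n>2$, then $P(M_j\mid\bX)\to1$ in probability. If $n=2$ and $j\ne0$, then for $i=1,2$,
\[
P(M_i\mid\bX)=\big(1+e^{-(X_i^2-X_{3-i}^2)/2}\big)^{-1}+o_P(1).
\]
\end{thm}

\begin{proof}
Here $a\to\infty$, $w\sim1/(a\tau^2)$ and $\delta\to1/(n-1)$. Under $M_0$, every Bayes factor is $O_P(\sqrt w)$ and so tends to $0$. Under $M_j$ with $\theta_j\ne0$, the $Y_i$ have unit variance, $Y_j$ has mean $\sqrt a\,\theta_j$, and the others have mean $-\delta\sqrt a\,\theta_j$. So $(2/a)\log B_w(Y_i)$ tends to $\theta_j^2$ for $i=j$ and to $\theta_j^2/(n-1)^2$ otherwise. Thus $P(M_0\mid\bX)\to0$, and $M_j$ takes all the posterior mass when $n>2$. When $n=2$, we have $Y_1^2-Y_2^2=X_1^2-X_2^2$, so the odds of $M_1$ to $M_2$ are $e^{(1-w)(X_1^2-X_2^2)/2}$.
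\end{proof}

\end{document}
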